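# Robust Learning of Gaussian Halfspaces with Bounded Noise: Geometry and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the computational cost of adversarial robustness for a halfspace teacher with Gaussian covariates, whose labels are flipped with probability at most $\eta$ (Massart noise). Without attacks, the optimal error is reached up to $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$. We show that arbitrarily small constant noise, combined with a small constant attack radius $r$, removes this guarantee, even for a student who is given the teacher. For every $\ell_p$ attack we find, up to absolute constants, the exponent of $d$ needed to come within a small $\varepsilon$ of the best robust halfspace. It is $\eta^2/(r\varepsilon)$ for Euclidean attacks, $\eta^2r^{2/p-2}\varepsilon^{-2/p}$ for $1<p<2$, and $\eta^2r^2/(\varepsilon^2\log(r/\varepsilon))$ for all other $p$. Our algorithm outputs a halfspace, while the matching lower bound covers statistical query learners with arbitrary outputs. For Euclidean attacks we also exclude all polynomial-time learners under a worst-case lattice assumption. Finally, we show that under attack bounded noise is as hard as arbitrary noise in its dependence on $\varepsilon$, up to at most a logarithm in the exponent.

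## 1 INTRODUCTION

A classifier can be accurate and still be defeated by small perturbations of its input. One proposed explanation is computational: robust classifiers exist and can be identified from little data, but finding them is intractable. Bubeck et al. [1] constructed tasks with this property and asked whether it occurs for natural distributions.

Halfspaces are the first place to look. Montasser et al. [2] showed that robustly separable halfspaces can be learned efficiently, also under random label flips, which leaves the case of stronger noise. The standard next model is Massart noise, where the flip probability is bounded but may depend on the input. With Gaussian covariates and no attack, this model is solved in polynomial time [3, 4]. Its complexity under attack has, to our knowledge, remained open. The available algorithms lose a constant factor, or an additive term proportional to the radius, and no superpolynomial lower bound was known.

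In this paper we settle the question. Our **main contributions** are the following:

- We prove that robust learning is superpolynomially harder than standard learning in this model. The separation is unconditional for statistical query algorithms. For Euclidean attacks it holds for all efficient algorithms if worst-case lattice problems are quantumly hard.
- We give a proper learner whose exponent of $d$ matches the lower bound. At small $\varepsilon$ the match holds jointly in the noise level, the radius and the accuracy, for every $\ell_p$ attack, with no logarithmic loss.
- We show how the attack geometry sets the exponent. Among $\ell_p$ attacks, the Euclidean one is the cheapest to defend optimally.
- We extend the learner to arbitrary labels. For Euclidean attacks the exponent is then $\Theta(1/(\varepsilon(\varepsilon+r)))$.

Section 2 defines the problem and Section 3 states the main theorems. Section 4 discusses the role of the geometry, and Section 5 treats arbitrary labels. All proofs are in the supplementary materials.

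### Related works

**Robust learning of halfspaces —** Statistically, $O(d/\varepsilon^2)$ samples suffice for any norm-bounded attack [5]. The algorithms of [2] assume a teacher with zero robust error before noise, which excludes Gaussian data. Distribution-free agnostic learning with a margin is studied in [6]. For log-concave data, Zou et al. [7] obtain robust error $O(\mathrm{opt})$ for $\ell_2$ attacks and $O(d^{1/4}\mathrm{opt})$ for $\ell_\infty$ attacks. The closest algorithms are those of Lange and Vasilyan [8] and Lange, Marcussen and Vasilyan [9]. They control the clean error and the Euclidean boundary volume separately. For halfspaces this gives robust error $\mathrm{opt}+O(r+\varepsilon)$ in time $d^{\tilde O(1/\varepsilon^2)}$. We reach $\mathrm{opt}+\varepsilon$.

**Computational separations —** Earlier separations use specially built distributions [1, 10] or proper learning of quadratic classifiers [11]. Their gaps in robust error are large. Ours is an additive $\varepsilon$, but it occurs in a standard model and holds for improper learners. Without attacks, Gaussian halfspaces are hard to learn under arbitrary labels [12, 13], or when the teacher is strongly biased or the noise approaches $1/2$ [14]. None of these applies here.

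**Techniques —** We treat the dual norm of the weights as a separate scalar that shifts the margin, as in the asymptotic analyses [15, 16]. Finding relevant directions through a gradient matrix, and averaging the remaining direction into the bias, is due to [17]. It was sharpened to a proper non-robust learner with exponent $O(1/\varepsilon^2)$ in [18], and conditional versions appear in [19]. Band-limited smoothing comes from [20]. The lower bounds use hidden directions with matched moments [21, 12], the correlation argument of [22], the transport bound of [23], and continuous LWE [24], which was applied to agnostic halfspaces in [13].

## 2 SETTING SPECIFICATION

Covariates are drawn as $x\sim\mathcal N(0,I_d)$, with $d\ge3$. We write $|\cdot|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard Gaussian density and distribution function. The teacher is a unit vector $\theta_0$, with clean label $y_*=\operatorname{sign}(\theta_0\cdot x)$. The observed label $y$ equals $-y_*$ with an unknown probability $\eta(x)\le\eta$, and equals $y_*$ otherwise. We take $0<\eta\le1/4$.

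### 2.1 Attacks and Adversarial Error

An attack is a symmetric compact convex set $K\subset\mathbb R^d$, with support function $N(w)=\max_{\delta\in K}w\cdot\delta$. The adversarial error of a classifier $f$ is

$$E_{\rm adv}(f)=\mathbb P\big(\exists\,\delta\in K:\ f(x+\delta)\ne y\big).$$

For $w\neq0$, the halfspace $\operatorname{sign}(w\cdot x-b)$ has adversarial error $1-\mathrm{acc}(w,b)$, where

$$\mathrm{acc}(w,b)=\mathbb P\big(y(w\cdot x-b)>N(w)\big).$$

Let $\mathrm{opt}$ be the infimum of $E_{\rm adv}$ over halfspaces, including the two constant classifiers. A *learner* must return $f$ with $E_{\rm adv}(f)\le\mathrm{opt}+\varepsilon$, with probability at least $2/3$.

Our main examples are

$$K_p=\{\delta:\|\delta\|_p\le r\,d^{1/p-1/2}\},\qquad 1\le p\le\infty .$$

With this scaling, $N(w)=r$ for every $p$ when $w\in\{\pm d^{-1/2}\}^d$.

### 2.2 Statistical Queries

A statistical query (SQ) of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of $(x,y)$, with an arbitrary error of at most $\tau$. Fix all parameters other than $d$. The *dimension exponent* is the infimum of those $\kappa$ for which, at all large $d$, some learner uses at most $d^\kappa$ queries of tolerance $d^{-\kappa}$.

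Throughout, $c$ and $C$ are positive absolute constants whose values may change. Running times count real arithmetic operations.

## 3 MAIN TECHNICAL RESULTS: THE DIMENSION EXPONENT

**Assumptions.** The algorithm applies to any attack with the following properties.

**(A1)** $K$ lies in a ball of radius $\mathrm{poly}(d)$, and $N$ and a subgradient of $N$ can be evaluated in polynomial time.

**(A2)** For some $q\in[2,\infty)$ and all $w,u$,

$$N\Big(\frac{w+u}2\Big)^q+\Big(\frac{r|w-u|}{2}\Big)^q\le\max\{N(w),N(u)\}^q .$$

We write $q=\infty$ when no such inequality is assumed.

**(A3)** The teacher satisfies $N(\theta_0)\le2r$.

For $K_p$ with $1<p\le2$, Clarkson's inequality and the bound $N(w)\ge r|w|$ give (A2) with $q=p/(p-1)$. For the other values of $p$ we set $q=\infty$. Assumption (A3) is automatic for $p\ge2$. For $p<2$ it says that the teacher is dense, so that $r$ measures the strength of the attack.

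Define

$$t=\min\Big\{\Big(\frac\varepsilon r\Big)^{1/q},\ \frac r{\sqrt{\log(r/\varepsilon)}}\Big\},\qquad k_*=\Big(\frac{\eta t}{\varepsilon}\Big)^2. \tag{1}$$

**Theorem 3.1 (Algorithm).** *Assume (A1)–(A3) and $0<3\varepsilon\le r\le c$. There is a learner that outputs a halfspace, uses $d^{O(k_*+\log(1/\varepsilon))}$ samples, and runs in time*

$$d^{O(k_*+\log(1/\varepsilon))}\,2^{\mathrm{poly}(1/\varepsilon)} .$$

*It can also be run in the same time with statistical queries of tolerance $d^{-O(k_*+\log(1/\varepsilon))}$.*

**Theorem 3.2 (SQ lower bound).** *Let $K=K_p$, $0<3\varepsilon\le r\le\sqrt{\eta/40}$ and $k_*\ge C$. Let $d\ge\varepsilon^{-C_p}$, where $C_p$ depends only on $p$. Every SQ learner with tolerance at least $d^{-ck_*}$ makes at least $\exp(d^{1/5})$ queries. This holds for a fixed, known teacher satisfying (A3), and the learner may output any classifier.*

**Theorem 3.3 (Lattice lower bound).** *Fix $\eta$ and $0<r\le\sqrt{\eta/40}$, and let $K=K_2$. Suppose that a learner runs in time $\mathrm{poly}(d,1/\varepsilon)$ and outputs a classifier that can be evaluated in polynomial time. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

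The algorithm searches by cutting planes, with the dual norm $N$ as its potential. It reaches a vector whose difference from the optimum is invisible to low-degree statistics, and we show that such a difference can be replaced by a bias. Appendices A and B give the details. The lower bounds, in Appendix C, hide a useful direction in the high-degree part of the noise.

## 4 ATTACK GEOMETRY IN THE HIGH ACCURACY REGIME

### 4.1 Why the Teacher Is Not Enough

Points within attack range of the student's boundary count as errors whatever their label. The student can therefore tilt away from the teacher at almost no cost, as long as their disagreement stays inside this band. Which tilt is best is then decided by the noise at the edges of the band.

Three quantities explain (1). First, a tilt of size $\sigma$ in a new direction increases $N$ by about $r\sigma^q$. Second, it moves mass of at most about $\sigma e^{-r^2/2\sigma^2}$ out of the band. Thus $t$ is the scale of the largest tilt that costs at most $\varepsilon$. Third, noise that is invisible to polynomials of degree $k$ can reward the tilt by about $\eta\sigma/\sqrt k$. At $\sigma=t$, this reward exceeds $\varepsilon$ until $k$ reaches $k_*$.

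### 4.2 Exponents of the $\ell_p$ Attacks

For fixed $\eta$ and $r$, the quantity $k_*$ dominates $\log(1/\varepsilon)$ as $\varepsilon\to0$. Theorems 3.1 and 3.2 therefore give the following.

**Corollary 4.1.** *Fix $p$, $\eta$ and $0<r\le c\sqrt\eta$, and assume (A3). For all sufficiently small $\varepsilon$, the dimension exponent for $K_p$ is, up to absolute constant factors:*

| Attack | Dimension exponent |
|---|---|
| $p=2$ | $\eta^2/(r\varepsilon)$ |
| $1<p<2$ | $\eta^2\,r^{2/p-2}\,\varepsilon^{-2/p}$ |
| $p=1$ or $2<p\le\infty$ | $\eta^2r^2/\big(\varepsilon^2\log(r/\varepsilon)\big)$ |

Without attacks the exponent is $O(1)$. The power of $1/\varepsilon$ decreases from $2$ to $1$ as $p$ goes from $1$ to $2$, and returns to $2$ immediately afterwards. The jump occurs because, for $p>2$, a tilt supported on $\sqrt d$ coordinates hardly changes the dual norm.

## 5 ADDITIONAL RESULTS

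**Arbitrary labels.** The same search applies when there is no teacher and $y$ has any conditional law given $x$.

**Theorem 5.1.** *Let the labels be arbitrary, let $\varepsilon\le1/2$, and assume (A1). There is a learner that outputs a halfspace in time $d^{O(k)}2^{\mathrm{poly}(1/\varepsilon)}$, from $d^{O(k)}$ samples or from queries of tolerance $d^{-O(k)}$, in each of the following cases:*

1. *$k=\varepsilon^{-2}$, for any attack.*
2. *$k=r^{-2}(\min\{\bar r,1\}/\varepsilon)^{2/p}$, if (A2) holds with $q<\infty$, $p=q/(q-1)$, $\varepsilon\le r\le1$, and $K$ lies in the centred ball of radius $\bar r$.*

*For $K_2$, $0\le r\le1/4$ and $\varepsilon\le c$, the dimension exponent is $\Theta\big(1/(\varepsilon(\varepsilon+r))\big)$.*

**Bounded versus arbitrary noise.** At $r=0$, the two noise models have exponents $O(1)$ and $\Theta(\varepsilon^{-2})$. At a small fixed positive radius, both have exponent $\Theta(\varepsilon^{-2/p})$ for $1<p\le2$. For the remaining $p$ they agree up to a factor $\log(1/\varepsilon)$. The attack thus removes almost all the advantage of bounded noise in the dependence on $\varepsilon$.

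Our bounds are sharp in the exponent of $d$. We have not optimised the factor $2^{\mathrm{poly}(1/\varepsilon)}$, and the Massart lower bounds do not cover radii much larger than $\sqrt\eta$.

# Supplementary Materials

Appendix A builds a list of candidate directions, with no assumption on the labels. Appendix B analyses this list under bounded noise and proves Theorem 3.1. Appendix C proves Theorems 3.2 and 3.3, and Appendix D proves Theorem 5.1.

In the upper bounds we take $\varepsilon$ below a small absolute constant and prove excess error $C\varepsilon$. Rescaling $\varepsilon$ changes the exponents only by constant factors.

## A SEARCH FOR A CANDIDATE DIRECTION

### A.1 Notation and Smoothing

Let $H_\alpha$ denote the orthonormal Hermite polynomials, and $f^{\le k}$ the projection of $f$ onto degrees at most $k$. Unless stated otherwise, norms of functions are taken under the Gaussian measure. Fix a bandwidth $1\le B\le\mathrm{poly}(1/\varepsilon)$ and set

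$$k=\lceil 6B^2+4\log_2(1/\varepsilon)\rceil .$$

Let $z'\sim\mathcal N(0,1)$ and $\zeta$ be independent of each other and of the data, where $B\zeta$ has density proportional to $s\mapsto(\sin(s/6)/s)^6$. Then $\mathbb E|\zeta|^j\le CB^{-j}$ for $0\le j\le4$.

The density of $\zeta$ has exponential type $B$. By Bernstein's inequality, its $j$-th derivative has Lebesgue $L^1$ norm at most $B^j$. For measurable $\psi:\mathbb R\to[0,1]$, the function $\tilde\psi(s)=\mathbb E\psi(s+\zeta)$ therefore satisfies $|\tilde\psi^{(j)}|\le B^j$. Its $j$-th Hermite coefficient is $\mathbb E\tilde\psi^{(j)}(z')/\sqrt{j!}$, so

$$\|\tilde\psi-\tilde\psi^{\le k}\|_2^2\le\sum_{j>k}\frac{B^{2j}}{j!}\le\sum_{j>k}\Big(\frac{eB^2}{j}\Big)^j\le2^{-k}\le\varepsilon^4. \tag{2}$$

### A.2 Decoupling

**Lemma A.1.** *Let $\chi=\chi(x,y)$ take at most $8/\varepsilon$ values. From $k(d+1)^k/(\varepsilon^4\gamma)$ samples one can compute a set $G$ of at most $4k/\varepsilon^4$ unit vectors such that the following holds with probability at least $1-\gamma$. For every unit vector $v$ with $|g\cdot v|\le\varepsilon^2/(2\sqrt k)$ for all $g\in G$, the laws of $(\chi,v\cdot x+\zeta)$ and $(\chi,z'+\zeta)$ are within $C\varepsilon$ in total variation.*

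*Proof.* Let $f_i(x)=\mathbb P(\chi=i\mid x)$, so that $\sum_i\|f_i\|_2^2\le1$. Let $A$ be the matrix that maps $v$ to the Hermite coefficients of all the functions $\partial_vf_i^{\le k}$. Then

$$\|A\|_F^2=\sum_i\sum_{|\alpha|\le k}|\alpha|\,\big(\mathbb E[\mathbf 1_{\chi=i}H_\alpha(x)]\big)^2\le k .$$

Form $\hat A$ from empirical means over $n$ samples. Since $\sum_i\mathbb E[\mathbf 1_{\chi=i}H_\alpha^2]=1$, we have $\mathbb E\|\hat A-A\|_F^2\le k(d+1)^k/n$. By Markov's inequality, $\|\hat A-A\|_F\le\varepsilon^2$ with probability at least $1-\gamma$. On this event $\|\hat A\|_F^2\le4k$.

Let $G$ consist of the right singular vectors of $\hat A$ with singular value at least $\varepsilon^2$. On the good event there are at most $4k/\varepsilon^4$ of them; otherwise we truncate the list. For $v$ as in the statement,

$$|\hat Av|^2\le\varepsilon^4+4k\cdot\frac{\varepsilon^4}{4k},\qquad\text{hence}\qquad |Av|\le3\varepsilon^2 .$$

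Take test functions $\psi_i:\mathbb R\to[0,1]$, and let $\tilde\psi_{i,j}$ be the Hermite coefficients of $\tilde\psi_i$. Then

$$\mathbb E\psi_\chi(v\cdot x+\zeta)-\mathbb E\psi_\chi(z'+\zeta)=\sum_i\sum_{j\ge1}\mathbb E[f_i(x)H_j(v\cdot x)]\,\tilde\psi_{i,j}.$$

Over $1\le j\le k$, the squares of the first factors sum to at most $|Av|^2$. Over $j>k$ they sum to at most $1$. Cauchy–Schwarz and (2) bound the right side by $\sqrt{8/\varepsilon}\,(3\varepsilon^2+\varepsilon^2)\le C\varepsilon$. ∎

Each entry of $A$ is the mean of a function with second moment at most $k$. Clipping this function at level $M$ changes its mean by at most $k/M$. Hence $\hat A$ can also be obtained from $d^{O(k)}$ queries of tolerance $d^{-O(k)}$.

### A.3 The Search Tree

Fix a unit vector $\hat\theta$ and write $y_0=\operatorname{sign}(\hat\theta\cdot x)$.

**Proposition A.2.** *Assume (A1) and (A2). With $d^{O(k)}$ samples and time $d^{O(k)}2^{\mathrm{poly}(1/\varepsilon)}$ one can compute a list $U$ of $2^{\mathrm{poly}(1/\varepsilon)}$ vectors with the following property. Fix a unit vector $w_*$ with $h=N(w_*)\le1/\varepsilon$. With probability at least $0.9$, some $u\in U$ satisfies:*

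**(a)** *$w_*=u+\sigma v+e$, where $v$ is a unit vector orthogonal to $u$ and $\hat\theta$, $0\le\sigma\le3$ and $|e|\le2\varepsilon^2$.*

**(b)** *With $m=h+2\varepsilon$, we have $N(u)\le m$ and $N(u)\le h+5\varepsilon-\Delta$, where*

$$\Delta=\frac{(r\sigma/2)^q}{q\,m^{q-1}}\quad\text{if }q<\infty,\qquad\Delta=0\quad\text{if }q=\infty .$$

**(c)** *Let $z=v\cdot x$. For all $b,\ell\in\mathbb R$, all $i,j\in\{\pm1\}$ and either sign, the probability*

$$\mathbb P\big(y=i,\ y_0=j,\ \pm(u\cdot x+\sigma(z+\zeta)-b)>\ell\big)$$

*changes by at most $C\varepsilon$ when $z$ is replaced by $z'$.*

*Proof.* Put $\Psi(w)=N(w)+\varepsilon|w|^2$, $\tau=\varepsilon^4/(6\sqrt k)$ and $T=\lceil32/(\varepsilon\tau)^2\rceil+1$. Split $\mathbb R$ into $\lceil1/\varepsilon\rceil$ intervals of equal Gaussian mass.

We build a tree with $T$ levels, using a fresh batch of samples at each level. Each node is a convex set $\mathcal C$, and the root is the centred ball of radius $2$. A node is processed as follows.

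1. Find $u\in\mathcal C$ with $\Psi(u)\le\min_{\mathcal C}\Psi+\varepsilon\tau^2/16$, and add it to $U$. The ellipsoid method does this in polynomial time whenever $\mathcal C$ contains a ball of radius $\tau/2$. If it finds no feasible point in that time, discard the node.
2. Let $\hat u=u/|u|$, or $\hat u=\hat\theta$ if $u=0$. Let $\chi$ record $y$, $y_0$ and the interval containing $\hat u\cdot x$. Compute $G$ by Lemma A.1 with $\gamma=1/(10T)$. Add to $G$ an orthonormal basis of $V=\operatorname{span}(\hat u,\hat\theta)$.
3. For each $g\in G\cup(-G)$, create the child $\mathcal C\cap\{w:g\cdot(w-u)\ge\tau/2\}$.

The depth and the branching are $\mathrm{poly}(1/\varepsilon)$, which gives the stated costs.

*A path that stops.* Start at the root, and move to the first child with $g\cdot(w_*-u)\ge\tau$ for as long as one exists. Every node on this path contains the ball of radius $\tau/2$ around $w_*$.

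If $u^\circ$ is the exact minimiser at a node, then $\Psi(w)\ge\Psi(u^\circ)+\varepsilon|w-u^\circ|^2$ on $\mathcal C$. Thus $|u-u^\circ|\le\tau/4$, and every point of a child is at distance at least $\tau/4$ from $u^\circ$. The minimum of $\Psi$ therefore rises by at least $\varepsilon\tau^2/16$ at each step. It stays in $[0,\Psi(w_*)]\subset[0,2/\varepsilon]$, so the path stops within $T$ levels.

At the last node, $|g\cdot(w_*-u)|<\tau$ for all $g\in G$. Each node on the path is determined by earlier batches. Hence Lemma A.1 holds at all of them with probability at least $0.9$.

*Proof of (a).* Let $e$ be the projection of $w_*-u$ onto $V$, so $|e|\le2\tau$. Write the remainder as $\sigma v$, so $\sigma\le|w_*-u|\le3$. If $\sigma<\varepsilon^2$, absorb $\sigma v$ into $e$ and reset $\sigma=0$.

*Proof of (b).* Both $w_*$ and $(w_*+u)/2$ lie in $\mathcal C$, and the latter has length at most $3/2$. Near-minimality of $u$ gives

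$$N(u)\le h+2\varepsilon,\qquad N(u)\le N\big((w_*+u)/2\big)+3\varepsilon .$$

For $q<\infty$, assumption (A2) and concavity of $s\mapsto s^{1/q}$ give $N((w_*+u)/2)\le m-\Delta$.

*Proof of (c).* There is nothing to prove if $\sigma=0$. Otherwise $|g\cdot v|\le3\tau/\varepsilon^2=\varepsilon^2/(2\sqrt k)$ for all $g\in G$, so Lemma A.1 applies.

For a fixed value of $z+\zeta$, the inequality in (c) restricts $\hat u\cdot x$ to a half-line, or is trivial. This set differs from a union of our intervals by Gaussian mass at most $\varepsilon$. Moreover, $\hat u\cdot x$ is independent of $z+\zeta$, and also of $z'+\zeta$. At a cost of $\varepsilon$ under each law, the event thus becomes a fixed function of the pair compared in Lemma A.1. ∎

### A.4 Selection of the Output

Let $s_j$ be the finite endpoints of the intervals. For each nonzero $u\in U$, try the biases $|u|s_j\pm N(u)$. Try also the two constant classifiers, which correspond to $b=\pm\infty$. Between consecutive trial biases, each threshold $(b\pm N(u))/|u|$ stays in one interval, so $\mathrm{acc}(u,b)$ changes by at most $2\varepsilon$.

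By Hoeffding's inequality, $\mathrm{poly}(1/\varepsilon)$ fresh samples estimate all the trial accuracies within $\varepsilon$, with probability $0.99$. One query per trial also suffices. We output the best trial. It therefore remains to show that the vector $u$ of Proposition A.2 satisfies

$$a_u:=\sup_b\mathrm{acc}(u,b)\ge1-\mathrm{opt}-C\varepsilon . \tag{3}$$

## B BOUNDED NOISE: PROOF OF THEOREM 3.1

We use the following result of [4]. For Gaussian covariates and Massart noise with $\eta\le1/4$, a unit vector $\hat\theta$ with $|\hat\theta-\theta_0|\le\varepsilon$ can be found in time $\mathrm{poly}(d,1/\varepsilon)$, with probability $0.99$. The method only needs an approximate stationary point of a smooth population loss. It can therefore be run with queries of inverse polynomial tolerance.

For this $\hat\theta$ we have $\mathbb P(y_0\ne y_*)\le\varepsilon$. Run Appendix A with

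$$B=\max\{1,L\eta t/\varepsilon\},$$

where $L$ is an absolute constant chosen at the end. No other constant below depends on $L$. Fix a unit vector $w_*$ and a bias $b$ with $\mathrm{acc}(w_*,b)\ge1-\mathrm{opt}-\varepsilon$, and let $h=N(w_*)$.

### B.1 Location of the Optimum

Let $\bar\eta=\mathbb E\eta(x)$ and $D(w,b)=\mathbb P(y_*(w\cdot x-b)\le N(w))$. Outside the event defining $D$, the conditional adversarial error is $\eta(x)$. On this event it is at least $1-\eta(x)\ge\eta(x)+1/2$. Hence, for $w\ne0$,

$$\bar\eta+\tfrac12D(w,b)\le1-\mathrm{acc}(w,b)\le\bar\eta+D(w,b). \tag{4}$$

Considering only $y_*=1$ when $b\ge0$, and only $y_*=-1$ otherwise, gives

$$D(w,b)\ge\Phi\Big(\frac{N(w)+|b|}{|w|}\Big)-\frac12 . \tag{5}$$

By (A3), $D(\theta_0,0)\le2r$, so (4) yields $D(w_*,b)\le6r$. Since $\Phi(s)-1/2\ge s/3$ on $[0,1]$ and $r$ is small, (5) gives $h+|b|\le18r$.

The homogeneous halfspace with normal $w_*$ then disagrees with the teacher with probability at most $6r+|b|$. This probability is their angle divided by $\pi$, so $|w_*-\theta_0|\le Cr$.

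Take $u,\sigma,v,e$ from Proposition A.2. Since $\sigma=v\cdot(w_*-\hat\theta-e)$, we obtain

$$\sigma\le Cr,\qquad|u-\theta_0|\le Cr,\qquad N(u)\le m\le20r. \tag{6}$$

Define

$$X=u\cdot x+\sigma z-b,\qquad X'=u\cdot x+\sigma z'-b .$$

Both are Gaussian, with standard deviation $|w_*-e|\in[0.9,1.1]$. As $\mathbb P(|e\cdot x|>\varepsilon)\le2\varepsilon$,

$$\mathbb P(yX>h)\ge1-\mathrm{opt}-C\varepsilon. \tag{7}$$

### B.2 Reward of the Hidden Direction

Write

$$\mathbf 1_{yX>h}=\mathbf 1_{y_0X>h}+\mathbf 1_{y\ne y_0}\big(\mathbf 1_{-y_0X>h}-\mathbf 1_{y_0X>h}\big).$$

The first term has the same mean for $X$ and $X'$, because $v$ is orthogonal to $u$ and $\hat\theta$.

Replacing $X$ by $X+\sigma\zeta$ changes the bracket only when $X$ is within $\sigma|\zeta|$ of $\pm h$. This event has probability at most $C\sigma/B$. Also,

$$\mathbb P(y\ne y_0\mid x,z',\zeta)\le\eta+\mathbf 1_{y_0\ne y_*}.$$

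The replacement therefore changes the mean of the second term by at most $C(\eta\sigma/B+\varepsilon)$. The same holds for $X'$. After both replacements, Proposition A.2(c) compares the two means. We conclude that

$$\mathbb P(yX'>h)\ge\mathbb P(yX>h)-C\varepsilon-\frac{C\varepsilon\sigma}{Lt}. \tag{8}$$

### B.3 Cost of the Hidden Direction

*The band narrows.* The density of $yX'$ is at most $C$ everywhere. We claim that it is at least $c$ on $[0,h]$.

Suppose $b\ge0$ and let $\ell\in[0,h]$. The density of $X'$ at $\ell$ is at least $c$, since $b+\ell\le18r$. Given $X'=\ell$, the Gaussian variable $\theta_0\cdot x$ has nonnegative mean, because $u\cdot\theta_0>0$ and $b+\ell\ge0$. So $y=1$ has conditional probability at least $(1-\eta)/2$. For $b<0$, use $X'=-\ell$ and $y=-1$ instead.

Proposition A.2(b) now gives

$$\mathbb P(yX'>N(u))\ge\mathbb P(yX'>h)+c\Delta-C\varepsilon. \tag{9}$$

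Indeed, if $N(u)\le h$, the gain is at least $c(h-N(u))\ge c(\Delta-5\varepsilon)$. Otherwise $\Delta\le5\varepsilon$ and $N(u)-h\le2\varepsilon$.

*Large biases are penalised.* The left side of (9) equals $\mathbb E\,\mathrm{acc}(u,b-\sigma z')$. By (6), $D(u,0)\le Cr$, so (4) gives $a_u\ge1-\bar\eta-Cr$.

By (4) and (5), there is an absolute constant $C_1$ such that $\mathrm{acc}(u,b')\le a_u-r$ whenever $|b'|\ge C_1r$, provided $r$ is small enough. With $C_2=C_1+18$, this yields

$$\mathbb P(yX'>N(u))\le a_u-r\,\mathbb P(\sigma|z'|\ge C_2r). \tag{10}$$

### B.4 Balance

Combining (7)–(10),

$$a_u\ge1-\mathrm{opt}-C\varepsilon-\frac{C\varepsilon\sigma}{Lt}+c\Delta+r\,\mathbb P(\sigma|z'|\ge C_2r).$$

We must absorb the term $C\varepsilon\sigma/(Lt)$. There are two cases, according to the minimum in (1).

Suppose first that $q<\infty$ and $t=(\varepsilon/r)^{1/q}$. Using $m\le20r$ and $s^q/q\ge s-1$ for $s\ge0$,

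$$\Delta\ge\frac{20\varepsilon}q\Big(\frac\sigma{40t}\Big)^q\ge\frac{\varepsilon\sigma}{2t}-20\varepsilon .$$

So (3) holds for $L$ large enough.

Otherwise $t=r/\sqrt\Lambda$, with $\Lambda=\log(r/\varepsilon)\ge1$. If $\sigma\le2C_2t$, the term is $O(\varepsilon)$. If $\sigma>2C_2t$, then

$$r\,\mathbb P(\sigma|z'|\ge C_2r)\ge r\,\mathbb P\big(|z'|\ge\sqrt\Lambda/2\big)\ge c\,re^{-\Lambda/4}=c\,\varepsilon e^{3\Lambda/4}\ge c\,\varepsilon\sqrt\Lambda .$$

By (6), $\sigma/t\le C\sqrt\Lambda$, so (3) again holds for $L$ large enough.

Finally, $k=O(k_*+\log(1/\varepsilon))$, and the total failure probability is below $1/3$. ∎

## C LOWER BOUNDS

In this appendix, $B$ and $k$ are chosen afresh.

### C.1 Planting a Direction in the Noise

Fix a unit vector $\theta_0$, and write $s=\theta_0\cdot x$. Let $a\in[0,1/4]$ satisfy $a\theta_0\in K$. The null law $\mathbb P_0$ has Gaussian covariates and

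$$\mathbb P_0(y=1\mid x)=\lambda(s),\qquad\lambda(-s)=1-\lambda(s).$$

Put $\rho_+=\lambda\varphi$, $\rho_-=(1-\lambda)\varphi$ and $R(b)=\mathbb P_0(y(s-b)\le a)$. The function $R$ is even, and almost everywhere

$$R'(b)=\rho_+(b+a)-\rho_-(b-a).$$

Let $\sigma\in(0,1]$ and $\beta>0$. Let $v\perp\theta_0$ be a unit vector, and write $z=v\cdot x$. We require:

**(P1)** $R$ is nondecreasing on $[0,\infty)$, and $\mathbb E R(\sigma z)\le R(0)+2\varepsilon$.

**(P2)** $2\beta\le\lambda(s)\le1-2\beta$ whenever $|s-a|\le\sigma$.

**(P3)** $N(\theta_0+\sigma v)\le a+\varepsilon$.

**(P4)** $B_0:=\beta\sigma/(105\varepsilon)$ exceeds a sufficiently large absolute constant.

Choose $B\in[B_0/3,B_0]$ with $\cos(2aB/\sigma)\ge0$. This is possible because each open interval of positive reals on which the cosine is negative has endpoint ratio at most $3$.

Let $g(\xi,z)$ be any measurable function with

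$$|g(\xi,z)-\sin(B(z-\xi))|\le2e^{-B^2/8}. \tag{11}$$

With $\xi(s)=(a-s)/\sigma$, define the planted law by

$$\mathbb P_v(y=1\mid x)=\lambda(s)+G_v(x),\qquad G_v(x)=\beta\,\mathbf 1_{|s-a|\le\sigma}\;g(\xi(s),z).$$

This is a valid probability by (P2), since $|g|\le2$. For a classifier $f$, consider its loss under one fixed admissible attack:

$$\ell_f(x,y)=\mathbf 1\{f(x-ya\theta_0)\ne y\}.$$

**Lemma C.1.** *Every classifier has $\mathbb E_0\ell_f\ge R(0)$. Every classifier with $E_{\rm adv}(f)\le\mathrm{opt}+\varepsilon$ under $\mathbb P_v$ has $\mathbb E_v\ell_f\le R(0)-3\varepsilon$.*

*Proof.* Under $\mathbb P_0$, the attacked coordinate $b=s-ya$ has joint densities $\rho_+(b+a)$ and $\rho_-(b-a)$ with the two labels. The other coordinates are independent of $(b,y)$. Every classifier therefore errs with probability at least

$$\int\min\{\rho_+(b+a),\rho_-(b-a)\}\,db .$$

By (P1) and evenness, the minimum is the first term for $b<0$ and the second for $b>0$. The integral thus equals $R(0)$.

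For the second claim, let $X=s+\sigma z$. The density of $yX$ is at most $1$, so (P3) gives $\mathrm{opt}\le\mathbb P_v(yX\le a)+\varepsilon$. Moreover,

$$\mathbb P_v(yX\le a)=\mathbb E R(\sigma z)-\mathbb E\big[G_v\,(\mathbf 1_{X>a}+\mathbf 1_{X\ge-a}-1)\big]. \tag{12}$$

Two integrations by parts give, for all $\xi,\xi'$,

$$\Big|\int_{\xi'}^\infty\sin(B(z-\xi))\varphi(z)\,dz-\frac{\cos(B(\xi'-\xi))\,\varphi(\xi')}B\Big|\le\frac{\sup|\varphi'|+\int_{\mathbb R}|\varphi''|}{B^2}\le\frac2{B^2}.$$

Condition on $s$ with $|s-a|\le\sigma$, so that $|\xi|\le1$. The two indicators in (12) correspond to $\xi'=\xi$ and $\xi'=\xi-2a/\sigma$. The leading term for the second is nonnegative by the choice of $B$. Also, $|\mathbb E\sin(B(z-\xi))|\le e^{-B^2/2}$. By (11) and (P4), the conditional mean of the last bracket in (12) is at least

$$\beta\Big(\frac{\varphi(1)}B-\frac4{B^2}-7e^{-B^2/8}\Big)\ge\frac\beta{5B}.$$

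The window $|s-a|\le\sigma$ has mass at least $2\sigma\varphi(5/4)\ge\sigma/3$. The last expectation in (12) is thus at least $\beta\sigma/(15B)\ge7\varepsilon$. With (P1), this gives $\mathrm{opt}\le R(0)-4\varepsilon$. Finally, $\mathbb E_v\ell_f\le E_{\rm adv}(f)$. ∎

### C.2 Hiding the Direction

**Lemma C.2.** *Let $k=\lfloor B^2/16\rfloor$. One can choose $g$ satisfying (11) so that, for every $\xi$, the function $g(\xi,\cdot)$ is orthogonal to all polynomials of degree at most $k$.*

*Proof.* Let $F$ be $\sin(Bz)$ or $\cos(Bz)$. The Hermite expansion of $e^{iBz}$ and a Chernoff bound give

$$\|F^{\le k}\|_2^2\le e^{-B^2}\sum_{j\le k}\frac{B^{2j}}{j!}\le e^{k-B^2/2}.$$

For a polynomial $P$ of degree at most $k$, hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^k\|P\|_1$. Hence

$$|\mathbb E[FP]|\le3^ke^{k/2-B^2/4}\|P\|_1\le e^{-B^2/8}\|P\|_1 .$$

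By Hahn–Banach, some function bounded by $e^{-B^2/8}$ has the same moments as $F$ up to degree $k$. Subtract these functions from the sine and the cosine, and call the results $F_s$ and $F_c$. Take $g(\xi,z)=F_s(z)\cos(B\xi)-F_c(z)\sin(B\xi)$. ∎

**Lemma C.3.** *Suppose that (P1)–(P4) hold for all $v\in\{\pm n^{-1/2}\}^n$ supported on a fixed block of $n\ge\lfloor\sqrt d\rfloor$ coordinates. Let $\varepsilon\le1/3$ and $d\ge\varepsilon^{-C}$, and take $g,k$ from Lemma C.2. Any SQ learner for the laws $\mathbb P_v$ with tolerance at least $d^{-k/20}$ makes at least $\exp(d^{1/5})$ queries.*

*Proof.* By Hoeffding's inequality and a union bound, there are $M=\lfloor e^{\sqrt n/4}\rfloor$ such vectors with $|v\cdot v'|\le n^{-1/4}$ for all distinct pairs. Given $s$, the function $G_v$ has only Hermite degrees above $k$ in $v\cdot x$, and $|G_v|\le1$. Therefore

$$|\mathbb E[G_vG_{v'}]|\le|v\cdot v'|^{k+1}\le\mu:=n^{-(k+1)/4}.$$

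Put $\tau_0=\sqrt{8\mu}$. For $d\ge\varepsilon^{-C}$ we have $\tau_0\le\varepsilon d^{-k/20}$.

For a query $\psi$,

$$\mathbb E_v\psi-\mathbb E_0\psi=\mathbb E\big[(\psi(x,1)-\psi(x,-1))\,G_v(x)\big].$$

Suppose this exceeds $\tau_0$ in absolute value for $j$ of the vectors. Summing with signs and applying Cauchy–Schwarz gives $j\tau_0\le2\sqrt{j+j^2\mu}$. Hence $j\le1/\mu$.

Let the oracle return $\mathbb E_0\psi$ whenever this answer is allowed. Fix the random choices of a learner making at most $Q$ queries, and let $f$ be its output when all answers are the null ones. Apply the bound on $j$ to its $Q$ queries and to $\ell_f$.

For all but $(Q+1)/\mu$ vectors $v$, the learner also outputs $f$ under $\mathbb P_v$, and $\mathbb E_v\ell_f\ge R(0)-\varepsilon$. By Lemma C.1, it fails on these vectors. Averaging over the random choices, success probability $2/3$ requires $Q+1\ge2M\mu/3$. Since $k\le\varepsilon^{-2}\le d^{1/10}$, this implies $Q\ge\exp(d^{1/5})$. ∎

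### C.3 Proof of Theorem 3.2

Let $\theta_0$ have equal positive entries on the first $n_1=\lfloor d/2\rfloor$ coordinates, and zeros elsewhere. Set

$$a=N(\theta_0)=r(d/n_1)^{1/p-1/2}\in[r/2,2r].$$

A direct computation gives $a\theta_0\in K_p$. Also, (A3) holds and $a^2\le\eta/10$. Take $\sigma=t/3<a$ and $\beta=\eta/8$, and define

$$\lambda(s)=(1-\eta/2)\,e^{s^2/2}\quad(0<s<2a),\qquad\lambda(s)=1\quad(s\ge2a).$$

*Noise level and (P2).* Since $e^{2a^2}\le1+\eta/4$, the null flip probability lies in $[\eta/4,\eta/2]$ for $0<|s|<2a$. This gives (P2). Under $\mathbb P_v$ the flip probability lies in $[0,3\eta/4]$. Every planted law is therefore a Massart instance with teacher $\theta_0$.

*Condition (P1).* The density $\rho_+$ is constant on $(0,2a)$, and $\rho_-(s)=\rho_+(-s)$. Hence $R'=0$ on $(-a,a)$. For $a<b<3a$,

$$R'(b)\ge\varphi(b-a)\big(e^{-6a^2}-\eta/2\big)\ge0 .$$

For $b>3a$, $R'(b)=\varphi(b+a)\ge0$. Since $R'\le1$,

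$$\mathbb E R(\sigma z)-R(0)\le\mathbb E(\sigma|z|-a)_+\le\sigma e^{-a^2/2\sigma^2}\le\varepsilon .$$

The last step uses $\sigma\le r$ and $a^2/(2\sigma^2)\ge\log(r/\varepsilon)$.

*Condition (P3).* For $p\le2$, put $v$ on the next $n=n_1$ coordinates. If $1<p\le2$, then

$$N(\theta_0+\sigma v)=a(1+\sigma^q)^{1/q}\le a+r\sigma^q\le a+\varepsilon .$$

If $p=1$, the left side equals $a$.

For $p>2$, put $v$ on the next $n=\lfloor\sqrt d\rfloor$ coordinates. Then $N(v)=r(n/d)^{1/2-1/p}\le\varepsilon$ for $d\ge\varepsilon^{-C_p}$, and the triangle inequality gives (P3).

Finally, $B_0=\sqrt{k_*}/2520$. So (P4) holds and $k\ge ck_*$. Lemma C.3 completes the proof. ∎

### C.4 Proof of Theorem 3.3

We use the main theorem of [24], rescaled to standard Gaussians and specialised to a constant noise width. Let $2\sqrt{2\pi n}\le B\le\mathrm{poly}(n)$. Consider independent samples $(x',\omega)$ with $x'\sim\mathcal N(0,I_n)$, under two hypotheses:

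- *Null:* $\omega$ is uniform modulo $2\pi$ and independent of $x'$.
- *Planted:* $\omega=B\,v\cdot x'+\nu$ modulo $2\pi$, where $v$ is a uniformly random unit vector shared by all samples and $\nu\sim\mathcal N(0,2\log2)$ is independent noise.

A polynomial-time distinguisher with constant advantage yields quantum polynomial-time algorithms for GapSVP and SIVP within polynomial factors.

Take $n=d-1$, $\theta_0=(1,0,\dots,0)$ and $a=r$, with $\lambda,\sigma,\beta$ as in Section C.3. The same checks give (P1)–(P3) for every unit $v\perp\theta_0$.

Let $\varepsilon=c'/d$, where $c'>0$ depends on $\eta$ and $r$. For large $d$ we have $t=\sqrt{\varepsilon/r}$, so $B=\Theta(\eta/\sqrt{r\varepsilon})$. For small enough $c'$, this lies in the required range and (P4) holds.

Given $(x',\omega)$, draw an independent $s\sim\mathcal N(0,1)$ and set $x=(s,x')$. Draw $y=1$ with probability

$$\lambda(s)+2\beta\,\mathbf 1_{|s-a|\le\sigma}\,\sin(\omega-B\xi(s)).$$

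Under the null hypothesis, $(x,y)$ has law $\mathbb P_0$. Under the planted hypothesis, $\mathbb E\cos\nu=1/2$ and $\mathbb E\sin\nu=0$. Thus $(x,y)$ has the Massart law $\mathbb P_v$ with $g(\xi,z)=\sin(B(z-\xi))$.

Run the learner on these samples, and estimate the mean of $\ell_f$ within $\varepsilon$ from $O(\varepsilon^{-2})$ further samples. Answer "planted" exactly when all computations finish within their time bounds and the estimate is below $R(0)-3\varepsilon/2$. By Lemma C.1, this polynomial-time test has constant advantage. ∎

## D ARBITRARY LABELS: PROOF OF THEOREM 5.1

### D.1 Upper Bounds

Run Appendix A with any unit vector $\hat\theta$. In case 1, take $q=\infty$ and $B=1/\varepsilon$. In case 2, take

$$B=r^{-1}\big(\min\{\bar r,1\}/\varepsilon\big)^{1/p}.$$

In case 2, assumption (A2) with $u=-w$ gives $N(w)\ge r|w|$, so $\bar r\ge r$. Hence $B^2\ge1/\varepsilon$ in both cases, and the degree used is $O(B^2)$.

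Fix a unit vector $w_*$ and a bias $b_*$ with $\mathrm{acc}(w_*,b_*)\ge1-\mathrm{opt}-\varepsilon$, and let $h=N(w_*)$. We treat $b_*\ge0$; the other case is symmetric. If $\Phi(-h)\le\varepsilon$, the constant classifier $-1$ loses at most $\varepsilon$ against this halfspace, and we are done. Otherwise $h\le1/\varepsilon$, and Proposition A.2 applies.

We first widen the band on the side where it is cheap. Put

$$\delta=\varepsilon e^{h^2/2},\qquad b=b_*+\delta,\qquad S=y(w_*\cdot x-b)-h-\delta .$$

The threshold for negative labels is unchanged. The threshold for positive labels moves from $b_*+h$ to $b_*+h+2\delta$, at a cost of at most $2\delta\varphi(h)\le\varepsilon$. Thus $\mathbb P(S>0)\ge1-\mathrm{opt}-2\varepsilon$.

By Proposition A.2(a) and (b),

$$y\big(u\cdot x+\sigma(z+\zeta)-b\big)-N(u)\ge S+\delta+\Delta-5\varepsilon-|e\cdot x|-\sigma|\zeta| .$$

The variable $S$ has density at most $1$ and is independent of $\zeta$. So the left side is positive with probability at least $1-\mathrm{opt}-C\varepsilon-I$, where

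$$I=\mathbb E\big(\sigma|\zeta|-\Delta-\delta\big)_+ .$$

By Proposition A.2(c), we may replace $z$ by $z'$ at cost $C\varepsilon$. The term $\sigma(z'+\zeta)$ is then an independent random bias. Therefore $a_u\ge1-\mathrm{opt}-C\varepsilon-I$.

In case 1, $I\le3\,\mathbb E|\zeta|\le C\varepsilon$. In case 2, Young's inequality gives

$$\sigma|\zeta|=m\cdot\frac{r\sigma}{2m}\cdot\frac{2|\zeta|}r\le\Delta+m\Big(\frac{2|\zeta|}r\Big)^p .$$

Now use $(s-\delta)_+\le s^2/(4\delta)$, $2p\le4$ and $m\le3h$ to get

$$I\le\frac{C\,h^2e^{-h^2/2}}{\varepsilon\,(rB)^{2p}}\le\frac{C\min\{\bar r,1\}^2}{\varepsilon\,(rB)^{2p}}=C\varepsilon .$$

This proves (3). For $K_2$, use case 1 when $r\le\varepsilon$, and case 2 with $\bar r=r$ otherwise. The resulting exponent is $O(1/(\varepsilon(\varepsilon+r)))$.

### D.2 Euclidean Lower Bound

Apply Appendix C with $\theta_0=(1,0,\dots,0)$, with $v$ on the other coordinates, and with

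$$a=r,\qquad\lambda(s)=\frac1{1+e^{-8as}},\qquad\sigma^2=\frac\varepsilon{\varepsilon+r},\qquad\beta=\frac1{30}.$$

Condition (P2) holds because $8a|s|\le5/2$ on the window. Condition (P3) holds because $r\sqrt{1+\sigma^2}\le r+\varepsilon$. Condition (P4) holds for $\varepsilon\le c$.

For (P1), the derivative $(\log\lambda)'=8a(1-\lambda)$ is nonnegative, and it is at least $2a$ on $(-\infty,a]$. Hence, for $b\ge0$,

$$\log\frac{\rho_+(b+a)}{\rho_-(b-a)}=-2ab+\log\lambda(a+b)-\log\lambda(a-b)\ge0 .$$

So $R$ is nondecreasing on $[0,\infty)$.

Next, write $\rho_\pm=(\varphi\pm\psi)/2$ with $\psi(s)=\varphi(s)\tanh(4as)$. We have $|\psi'(s)|\le4a(1+s^2)\varphi(s)\le2a$ and $|\varphi''|\le1$. It follows that $|R''|\le3a$. Since $R'(0)=0$,

$$\mathbb E R(\sigma z)\le R(0)+\tfrac32a\sigma^2\le R(0)+2\varepsilon .$$

Lemma C.3 now applies with $k\ge c\sigma^2/\varepsilon^2=c/(\varepsilon(\varepsilon+r))$, which matches the upper bound. ∎
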